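# A COVERING PROOF OF THE SCALARIZATION THEOREM FOR PROPER EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein showed that the proper efficient points of a concave vector program in locally convex spaces are the maximizers of strictly positive functionals, provided that the closed convex ordering cone is pointed and locally compact, or has a dual cone with interior in a compatible topology. Both cases are proved here by one finite covering argument, which needs no convex base for the cone.

## 1. Introduction.

Let $X$ and $Y$ be real Hausdorff locally convex spaces, and let $Y$ be ordered by a closed convex cone $S\neq\{0\}$. Given $A\subset X$ and $f:X\to Y$, consider the problem

$$\max f(x)\quad\text{subject to } x\in A. \tag{VMP}$$

Extending work of Geoffrion [2], Borwein [1] defined the proper efficient points of (VMP) by means of tangent cones. His main theorem [1, Thm. 2] assumes that $A$ is convex, that $f$ is concave, and that one of the following holds:

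**(a)** the dual cone $S^+$ has an interior point for some vector topology $\tau$ on $Y'$ under which the dual of $Y'$ is $Y$;

**(b)** $S$ is pointed and locally compact.

It states that $\bar x$ is properly efficient exactly when it maximizes $\varphi\circ f$ over $A$ for some $\varphi\in Y'$ that is positive on $S\setminus\{0\}$.

The proof in [1] rests on two theorems that separate $S$ from an arbitrary closed convex cone $N$ meeting it only at $0$. Short proofs of such theorems appear in Jahn [4, Thm. 3.22] and in Günther, Khazayel and Tammer [3, Prop. 2.2]. To reach case (b), these approaches all need a further result, Klee's theorem [7] that $S$ has a compact convex base.

This paper proves the full theorem without those results. The cone $N$ that arises from (VMP) is not arbitrary: *it contains $-S$*. One may therefore separate the points of $S$ from $N$ one at a time and add finitely many of the functionals obtained.

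The device of separating pointwise and summing is not new. It belongs to the Kreps–Yan theorem of arbitrage theory [8], [11], and the versions closest to ours are the countable covering arguments of Jouini, Napp and Schachermayer [6] and Rokhlin [9, Thm. 1]. Applied to $S$ alone, it is also a familiar way to prove Klee's theorem (on which see also [5, §3.12]). The contribution here is to apply it directly to the tangent cone, where it yields Borwein's theorem in a single step.

## 2. Preliminaries.

Cones contain $0$, and $S$ is *pointed* if $S\cap -S=\{0\}$. The topological dual of $Y$ is $Y'$, and $S^+=\{\varphi\in Y'\mid \varphi\ge 0\text{ on }S\}$. A functional $\varphi\in Y'$ is *strictly positive* if $\varphi>0$ on $S\setminus\{0\}$. The map $f$ is *concave* if

$$f(\lambda x_1+(1-\lambda)x_2)-\lambda f(x_1)-(1-\lambda)f(x_2)\in S\qquad(x_1,x_2\in A,\ 0\le\lambda\le1).$$

**DEFINITION 1.** For $z\in C\subset Y$, the *tangent cone* $T(C,z)$ consists of the limits of sequences $t_n(z_n-z)$, where $t_n\ge0$, $z_n\in C$ and $z_n\to z$. Its closure is written $\bar T(C,z)$.

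**DEFINITION 2** [1]. A point $\bar x\in A$ is *efficient* if $f(A)-f(\bar x)$ contains no nonzero element of $S$. It is *properly efficient* if, in addition, $\bar T(f(A)-S,f(\bar x))\cap S=\{0\}$.

With $\bar x$ fixed, write

$$E=f(A)-S-f(\bar x).$$

Then $E$ contains both $-S$ and $f(A)-f(\bar x)$, and the closed tangent cone in Definition 2 is $\bar T(E,0)$.

Only two standard results are used.

(i) *Separation of a point* [10, Thm. 3.4(b)]. If $N\subset Y$ is a closed convex cone and $y\notin N$, then some $\varphi\in Y'$ satisfies $\varphi\le0$ on $N$ and $\varphi(y)>0$. In particular, $S$ is weakly closed and $Y'$ separates the points of $Y$.

(ii) *Alaoglu's theorem* [10, Thm. 3.15]. If $V$ is a neighborhood of $0$ in a topological vector space $Z$, then $\{z'\in Z'\mid |z'(v)|\le1\ \forall v\in V\}$ is $\sigma(Z',Z)$-compact. This is needed only in case (a).

## 3. Geometric motivation.

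In a concave problem, properness says that each nonzero $s\in S$ receives positive weight from some functional supporting $E$ at $0$. The theorem asks for one supporting functional that serves for every $s$.

*Example 1.* Let $S=R^2_+$, let $f$ be the identity, and let $\bar x=(1,1)$ be the corner of $A=[0,1]^2$. The functionals $y_1$ and $y_2$ support $E$, and every nonzero $s\in S$ receives positive weight from one of them. Neither is strictly positive, but their sum is.

*Example 2.* Let $S=R^2_+$ and $N=\{0\}$. The functionals $y_1-2y_2$ and $-2y_1+5y_2$ vanish on $N$, and every nonzero $s\in S$ again receives positive weight from one of them. This time their sum is negative at $(1,0)$.

The cancellation in Example 2 shows why summing does not separate general pairs of cones. It cannot occur when $N\supset -S$, since a functional that is nonpositive on $N$ is then nonnegative on $S$.

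## 4. A covering argument for cones.

Hypotheses (a) and (b) enter only through the following observation.

**PROPOSITION 1.** *Under* (a) *or* (b) *there is a weakly compact set $K\subset S\setminus\{0\}$ that contains a positive multiple of every nonzero element of $S$.*

*Proof.* We choose a continuous seminorm $p$ for which

$$D=\{s\in S\mid p(s)\le1\}\quad\text{and}\quad K=\{s\in S\mid p(s)=1\}$$

are weakly compact.

Under (b), take $p$ such that $D$ lies in a compact neighborhood of $0$ in $S$. Then $D$ and $K$, being closed, are compact.

Under (a), take $\psi\in S^+$ and a $\tau$-neighborhood $V$ of $0$ with $\psi\pm V\subset S^+$, and put $p=|\psi|$. Then $|v(s)|\le\psi(s)\le1$ for $v\in V$ and $s\in D$. The weakly closed sets $D$ and $K$ are thus weakly compact, by (ii) with $Z=(Y',\tau)$.

A weakly compact set contains no ray. Hence $p(s)>0$ for each nonzero $s\in S$, and $s/p(s)\in K$. □

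The set $K$ need not be convex. In case (b) it is just the part of a sphere that lies in $S$.

**PROPOSITION 2.** *Assume* (a) *or* (b), *and let $N$ be a closed convex cone with $-S\subset N$ and $N\cap S=\{0\}$. Then some strictly positive $\varphi\in Y'$ is nonpositive on $N$.*

*Proof.* Take $K$ from Proposition 1. Each $k\in K$ lies outside $N$, so (i) gives $\varphi_k\in Y'$ with $\varphi_k\le0$ on $N$ and $\varphi_k(k)>0$. Since $-S\subset N$, we have $\varphi_k\ge0$ on $S$.

The weakly open sets $\{\varphi_k>0\}$ cover $K$, so finitely many of them do, say those indexed by $k_1,\dots,k_m$. Put

$$\varphi=\varphi_{k_1}+\cdots+\varphi_{k_m}.$$

Then $\varphi\le0$ on $N$. At each point of $K$, every term is nonnegative and at least one is positive. So $\varphi>0$ on $K$, and hence on $S\setminus\{0\}$. □

## 5. Equivalences.

The first implication is [1, Thm. 1], and its direct proof is included for completeness. It needs neither concavity nor (a) or (b).

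**THEOREM 1.** *If $\bar x\in A$ maximizes $\varphi\circ f$ over $A$ for a strictly positive $\varphi\in Y'$, then $\bar x$ is properly efficient.*

*Proof.* We have $\varphi\le0$ on $E$, and so, by homogeneity and continuity, on $\bar T(E,0)$. Therefore neither $f(A)-f(\bar x)\subset E$ nor $\bar T(E,0)$ contains a nonzero element of $S$. □

**THEOREM 2** (Borwein). *Let $A$ be convex, let $f$ be concave, and let $S$ satisfy* (a) *or* (b). *A point $\bar x\in A$ is properly efficient for* (VMP) *if and only if it maximizes $\varphi\circ f$ over $A$ for some strictly positive $\varphi\in Y'$.*

*Proof.* In view of Theorem 1, assume that $\bar x$ is properly efficient. By concavity, a convex combination of points $f(x_1)-s_1$ and $f(x_2)-s_2$ of $f(A)-S$ again lies in $f(A)-S$. Thus $E$ is a convex set containing $0$, and

$$N=\operatorname{cl}\bigcup_{t\ge0}tE$$

is a closed convex cone with $-S\subset E\subset N$.

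For $e\in E$ and $t\ge0$, the points $e/n$ lie in $E$ and tend to $0$, while $(tn)(e/n)=te$. Hence $N\subset\bar T(E,0)$, and properness gives $N\cap S=\{0\}$.

Proposition 2 now supplies a strictly positive $\varphi$ that is nonpositive on $N$. Since $f(A)-f(\bar x)\subset N$, it follows that $\varphi(f(x))\le\varphi(f(\bar x))$ for all $x\in A$. □

*Example 3.* Some hypothesis on $S$ is necessary. Let $Y$ be the space of real sequences with the product topology, let $S$ be its nonnegative cone, and let $f=0$. Then $\bar T(E,0)=-S$, so every feasible point is properly efficient. But no continuous functional is strictly positive, because each depends on only finitely many coordinates.

## 6. Comparison with earlier proofs.

In case (a), the argument of [1] uses the formula for the dual of an intersection of cones, a change of topology on $Y'$, and an approximation by nets. Jahn's argument [4] replaces these by a separation in $(Y',\tau)$ followed by the bipolar theorem. Case (b) is treated separately in [1], through Klee's theorem.

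The shortest route to both cases that can be assembled from these sources and standard facts has two stages. One first obtains a weakly compact convex base, from Alaoglu's theorem under (a) and from Klee's theorem under (b). One then separates that base strictly from $N$, as in [3, Prop. 2.2].

If such a base is given in advance, the second stage is as quick as Proposition 2. The saving in the present proof is that no base has to be constructed. The work that would have gone into proving Klee's theorem produces the required multiplier itself.

Indeed, Klee's theorem is now a consequence. Under (b), apply Proposition 2 with $N=-S$ to obtain a strictly positive $\varphi$. The convex base $\{s\in S\mid\varphi(s)=1\}$ is the image of the compact set $K$ under the continuous map $k\mapsto k/\varphi(k)$, and so is compact.

## 7. Conclusion.

For concave programs whose ordering cone satisfies (a) or (b), the characterization of proper efficient points follows from the separation of single points and a finite subcover. The set $-S$, which was added to $f(A)$ in [1] to make the image convex, also prevents the separating functionals from cancelling. Because their sum is finite, the completeness or norm assumptions of the countable Kreps–Yan arguments are not needed.
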